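# Cantor Spectrum of Discrete $p$-Laplacian ($p\ne2$) with Periodic or Geometric Weights

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the discrete weighted $p$-Laplacian on $\{0,\dots,N\}$ for $1<p<\infty$, $p\neq2$, with weights that are periodic up to a geometric factor. Constant weights are included. As $N\to\infty$, the eigenvalues have a limiting distribution supported on a Cantor set, with an open gap at every rational level of the distribution function. This distribution is nevertheless equivalent to Lebesgue measure on the Cantor set. For labels $P/Q$ whose partial quotients obey a fixed polynomial bound, the gap length has exact order $Q^{-1-\min\{p,p^*\}}$, where $p^*$ is the conjugate exponent. The essential spectrum on the half-line, defined by Weyl sequences, is the same Cantor set up to a null set.

**Keywords** Weighted $p$-Laplacian, density of states, Cantor spectrum, rotation number

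**MSC** 39A12, 47J10, 37E10, 37E45

## 1 Introduction

An approximating procedure for the principal eigenvalue of the discrete weighted $p$-Laplacian was given by Chen, Wang and Zhang [3]. Li [12] proved that this procedure and the associated inverse iteration converge on $\{0,\dots,N\}$ from every positive initial function. If the initial function changes sign, the outputs of the iteration still tend to an eigenvalue [5], and any eigenvalue may occur. What becomes of these other eigenvalues as $N\to\infty$ seems not to have been asked, even for the two examples of [3, 12]. In those examples they fill an interval when $p=2$. We show that for every other $p$ they fill a Cantor set.

We mostly keep the notation of [12]. Let $1<p<\infty$, $1/p+1/p^*=1$ and $\phi_p(t)=|t|^{p-1}\operatorname{sgn}t$. Given positive sequences $\{\mu_k\}_{k\ge0}$ and $\{\nu_k\}_{k\ge0}$, put $\nu_{-1}=0$, $\hat\nu_k=\nu_k^{1-p^*}$ and
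$$\Omega_pf(k)=\nu_k\phi_p(f_{k+1}-f_k)-\nu_{k-1}\phi_p(f_k-f_{k-1}).$$
Let $\Lambda_N$ be the set of $\lambda$ for which
$$-\Omega_pf(k)=\lambda\mu_k\phi_p(f_k)\tag{1}$$
has a nonzero solution on $0\le k\le N$ with $f_{N+1}=0$. It consists of exactly $N+1$ positive numbers; see [4; Theorem 3.7], and [14] for earlier results on paths.

Throughout the paper we assume that
$$p\neq2,\qquad \mu_{k+L}=r\mu_k,\quad \nu_{k+L}=r\nu_k\quad(k\ge0)\tag{H}$$
for some integer $L\ge1$ and some $r>0$. Both examples of [12] have $L=1$. Write $s=\min\{p,p^*\}\in(1,2)$, and define the integrated density of states per period by
$$\rho(\lambda)=\lim_{N\to\infty}\frac LN\,\#\big(\Lambda_N\cap[0,\lambda]\big),\qquad\lambda\ge0.\tag{2}$$
Let $\Sigma$ be the support of $d\rho$, and let $G_\omega=\rho^{-1}(\omega)$. We ask three questions:

(i) What kind of set is $\Sigma$?

(ii) Is $\rho$ absolutely continuous?

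(iii) How long are the gaps of $\Sigma$?

**Theorem 1** *Assume* (H).

1. *The limit (2) exists. It is continuous and nondecreasing, $\rho(0)=0$, and $\rho(\lambda)=L$ for large $\lambda$.*
2. *For $0<\omega<L$, the set $G_\omega$ is an interval of positive length if $\omega$ is rational, and a point otherwise. Hence $\Sigma$ is a Cantor set, whose gaps are labelled by all the rationals in $(0,L)$.*
3. *The closure of $\bigcup_N\Lambda_N$ is the union of $\Sigma$ and a countable set. In particular, it is nowhere dense.*

For $K\ge2$, let $\mathscr D_K$ be the set of $\omega\in(0,L)$ whose continued fraction $[a_0;a_1,a_2,\dots]$ satisfies $a_i\le Ki^K$ for all $i\ge1$. For a rational we use the shorter expansion. Let $\mathscr D$ be the set of irrationals in $\bigcup_K\mathscr D_K$. By the Borel–Bernstein theorem, $\mathscr D$ has full measure in $(0,L)$.

**Theorem 2** *Assume* (H).

1. *If $\rho(\lambda)\in\mathscr D$, then $\rho'(\lambda)$ exists and $0<\rho'(\lambda)<\infty$. For such $\lambda$ and a nonzero solution of (1) on $\mathbb Z_+$, the sequence $\mu_k|f_k|^p+\mu_{k+1}|f_{k+1}|^p$ stays between two positive constants.*
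2. *The measure $d\rho$ is equivalent to Lebesgue measure restricted to $\Sigma$. In particular, $\rho$ is absolutely continuous and $\Sigma$ has positive measure.*

**Theorem 3** *Assume* (H) *and fix $K\ge2$.*

1. *There is a constant $C$ such that every reduced fraction $P/Q\in\mathscr D_K$ satisfies*
$$C^{-1}Q^{-1-s}\le|G_{P/Q}|\le CQ^{-1-s}.$$
2. *If $L=1$ and $P/Q$ tends to an irrational $\omega$ within $\mathscr D_K$, then $Q^{1+s}|G_{P/Q}|$ converges. The limit is given by (15) below.*

Among the fractions with denominator below a given bound, the proportion outside $\mathscr D_K$ is $O(1/K)$ (Remark 12).

The last result concerns $N=\infty$. Let $\Sigma_{\rm ess}$ be the set of $\lambda\ge0$ for which there are finitely supported $f^{(n)}$ with
$$\|f^{(n)}\|_{\mu,p}=1,\qquad\min\operatorname{supp}f^{(n)}\to\infty,\qquad\big\|\mu^{-1}\Omega_pf^{(n)}+\lambda\phi_p(f^{(n)})\big\|_{\mu,p^*}\to0.$$
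Here $\|\cdot\|_{\mu,p}$ is the $L^p(\mu)$-norm. For $p=2$ this is Weyl's description of the essential spectrum. An essential spectrum for the continuous $p$-Laplacian is studied in [2].

**Theorem 4** *Assume* (H). *Then $\Sigma\subset\Sigma_{\rm ess}$, and $\Sigma_{\rm ess}\setminus\Sigma$ has Lebesgue measure zero. Hence $\Sigma_{\rm ess}$ is a closed nowhere dense set of positive measure.*

The closest earlier work we know is that of Lagarias and Rains [11], which follows Beardon, Bullett and Rippon [1]. They reduced a piecewise linear difference equation to a circle map and obtained Cantor spectra for transcendental coupling, with numerical evidence of positive measure. Our reduction is of the same kind. For the continuous $p$-Laplacian with a periodic potential, rotation numbers were used by Zhang [16].

The passage from smooth linearization to positive measure is due to Herman [6]. Our circle maps, however, have unbounded second derivative, so the linearization theorems of [7, 10, 15] do not apply. The theorem of [9] does apply, but it concerns bounded partial quotients and gives an absolutely continuous conjugacy. We therefore prove the estimate we need, borrowing the use of cross-ratios from [10] and a commutation argument from [15]. Step (c) in the proof of Theorem 2 is an analogue of a result of Matsumoto [13].

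## 2 Examples

By Lemma 7 below, $\rho(\lambda)$ is the mean number of sign changes per period of any nonzero sequence satisfying (1) for $k\ge1$. When $L=1$, it is an integer exactly when some geometric sequence is a solution, since such solutions correspond to fixed points of the circle map (4).

**Example 5** (cf. [3; Example 2.6]) Let $\mu_k=r^k$ and $\nu_k=r^{k+1}$. For $k\ge1$, equation (1) reads
$$r\phi_p(f_k-f_{k+1})+\phi_p(f_k-f_{k-1})=\lambda\phi_p(f_k).$$
The sequence $y^k$ is a solution when $\lambda=r\phi_p(1-y)+\phi_p(1-1/y)$. Maximizing over $y>0$ and minimizing over $y<0$, we get
$$\min\Sigma=|r^{1/p}-1|^p,\qquad\max\Sigma=(r^{1/p}+1)^p.$$
With $y=r^{1-p^*}$, the sequences
$$1,\,0,\,-y,\,0,\,y^2,\,0,\dots\qquad\text{and}\qquad1,\,1,\,-y,\,-y,\,y^2,\,y^2,\dots$$
are solutions for $\lambda=1+r$ and $\lambda=(1+r^{p^*-1})^{p-1}$, respectively. So $G_{1/2}$ contains the interval between these two numbers.

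For the values $r=20$, $p=4.5$ used in [12], the set $\Sigma$ extends from about $0.778535$ to about $129.26$, and $G_{1/2}\supset[21,69]$. The first number is the one at which the lower estimates in [12; Table 2] initially stall.

**Example 6** ([3; Example 2.7]) Let $\mu_k=\nu_k=1$, which is the case $r=1$ above. Repeating the block $(0,1,-1)$ gives a solution for $\lambda=1+2^{p-1}$. Repeating $(2^{p^*-1},-1,-1)$ gives one for $\lambda=(1+2^{p^*-1})^{p-1}$. Both change sign twice in three steps. For $p=3$ we obtain
$$\Sigma\subset[0,8],\qquad G_{1/2}\supset[2,4],\qquad G_{2/3}\supset[5,\,3+2\sqrt2].$$

## 3 Proofs of the theorems in Section 1

Put $g_k=\nu_{k-1}\phi_p(f_{k-1}-f_k)$. Then (1) becomes
$$g_{k+1}=g_k+\lambda\mu_k\phi_p(f_k),\qquad f_{k+1}=f_k-\hat\nu_k\phi_{p^*}(g_{k+1}),\tag{3}$$
with $g_0=0$. We also consider (3) with an arbitrary initial pair $(f_0,g_0)\ne0$. For $k=nL+j$ with $0\le j<L$, set $(u_k,w_k)=(r^{n/p}f_k,\,r^{-n/p}g_k)$. Introduce the area-preserving flows
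$$A_t(u,w)=(u,\,w+t\phi_p(u)),\qquad B_t(u,w)=(u-t\phi_{p^*}(w),\,w),\qquad S_t(u,w)=(e^{t/p}u,\,e^{-t/p}w).$$
By (H), the step from $(u_k,w_k)$ to $(u_{k+1},w_{k+1})$ is $B_{\hat\nu_j}\circ A_{\lambda\mu_j}$, followed by $S_{\log r}$ when $j=L-1$.

We use the polar coordinates $u=R^{1/p}\cos\pi x$, $w=R^{1/p^*}\sin\pi x$. With $m(x)=\pi\big(p^{-1}\cos^2\pi x+p^{*-1}\sin^2\pi x\big)$, one has
$$du\wedge dw=m(x)\,dR\wedge dx,\qquad\frac{u\,dw}p-\frac{w\,du}{p^*}=R\,m(x)\,dx.$$
Thus the three flows move $x$ by the flows $\alpha_t,\beta_t,\gamma_t$ of the $1$-periodic $C^1$ vector fields
$$\xi_A=\frac{|\cos\pi x|^p}{p\,m(x)},\qquad\xi_B=\frac{|\sin\pi x|^{p^*}}{p^*m(x)},\qquad\xi_S=-\frac{\sin\pi x\cos\pi x}{p\,m(x)}.$$
Let $(R_k,x_k)$ be the coordinates of $(u_k,w_k)$, with $x_k\in\mathbb R$ followed continuously along the flows. Then $x_{nL}=F_\lambda^n(x_0)$, where
$$F_\lambda=\gamma_{\log r}\circ\beta_{\hat\nu_{L-1}}\circ\alpha_{\lambda\mu_{L-1}}\circ\cdots\circ\beta_{\hat\nu_0}\circ\alpha_{\lambda\mu_0}.\tag{4}$$
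This is a lift of a $C^1$ diffeomorphism of $\mathbb R/\mathbb Z$.

We need the following classical facts about such lifts; see [7] and [8; Chapters 11, 12].

**(R1)** The rotation number $\operatorname{rot}F=\lim F^n(x)/n$ is continuous and monotone in $F$. It equals the integral of $F-\mathrm{id}$ against any invariant probability measure. One has $\operatorname{rot}F>P/Q$ if and only if $F^Q>\mathrm{id}+P$ everywhere, and likewise for $<$. If $F<\tilde F$ everywhere and $\operatorname{rot}F$ is irrational, then $\operatorname{rot}F<\operatorname{rot}\tilde F$.

**(R2)** (Denjoy) Suppose that $\log F'$ has variation at most $V$ over a period, and that $\omega=\operatorname{rot}F$ is irrational, with convergents $P_n/Q_n$. Then $h\circ F=h+\omega$ for a lift $h$ of a circle homeomorphism, and $dh$ is the only invariant probability measure. The maps $T_n=F^{Q_n}-P_n$ satisfy $|\log T_n'|\le V$. Any $Q_{n+1}$ consecutive iterates of the interval between $x$ and $T_nx$ have disjoint interiors modulo $1$. If $I_n(x)$ is the interval between $T_n^{-1}x$ and $T_nx$, then the intervals $F^kI_n(x)$, $0\le k<Q_{n+1}$, cover the circle.

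**(R3)** (Gottschalk–Hedlund) If in addition $\sup_{k\ge0}\|\log(F^k)'\|_\infty<\infty$, then $h$ is a $C^1$ diffeomorphism.

Below, $c$ and $C$ are positive constants that depend only on $p$, the weights, $K$ and an upper bound for $\lambda$.

**Lemma 7**

1. *$F_\lambda(x)$ is $C^1$ in $(\lambda,x)$, with $\partial_\lambda F_\lambda\ge0$ and $\partial_\lambda F_\lambda^n>0$ for $n\ge2$.*
2. *The limit (2) exists and equals $\operatorname{rot}F_\lambda$. It is also the mean number of sign changes of $f$ per period, for any nonzero solution of (3).*
3. *Every such solution satisfies*
$$R_{nL}\,m(x_{nL})\,(F_\lambda^n)'(x_0)=R_0\,m(x_0).\tag{5}$$

**Proof.** (1) Flows of $C^1$ fields are $C^1$. By the chain rule, $\partial_\lambda x_k$ is a sum of nonnegative terms indexed by $i<k$, and the $i$th term vanishes only if $u_i=0$. By (3), two consecutive $u_i$ cannot both vanish.

(2) Take $(f_0,g_0)=(1,0)$, so that $x_0=0$. Then $x_{N+1}(\lambda)$ is strictly increasing in $\lambda$ and $x_{N+1}(0)=0$. Moreover, $\lambda\in\Lambda_N$ exactly when $x_{N+1}(\lambda)\in\frac12+\mathbb Z$. Therefore
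$$\#(\Lambda_N\cap[0,\lambda])=\lfloor x_{N+1}(\lambda)+\tfrac12\rfloor.$$
Each of the three fields has a zero, so each flow moves points by less than $1$. Hence the limit (2) is $\operatorname{rot}F_\lambda$. For any solution, $u$ changes sign only along $B_t$. There $u$ is affine in $t$, and $x$ crosses $\frac12+\mathbb Z$ upwards. This gives the second description.

(3) The flows commute with the dilations $R\mapsto cR$ and preserve $m(x)\,dR\,dx$. ∎

Call the $2L+1$ maps in (4) *factors*. If $p<2$, the $L$ factors of type $\alpha$ are called *rough*. If $p>2$, the rough factors are those of type $\beta$. To a factor $E$ attach the point $z=\frac12$ for type $\alpha$, and $z=0$ otherwise, and put $d(x)=\operatorname{dist}(x,z+\mathbb Z)$. Let $\sigma=s$ for rough factors. For the others, $\sigma$ may be any fixed number in $[s,2)$.

If $E=E_t$ is the time-$t$ map of $\xi$, then $\log E'(x)=\int_0^t\xi'(E_\tau x)\,d\tau$. We have $|\xi''|\le Cd^{\sigma-2}$, $|\xi'''|\le Cd^{\sigma-3}$ and $d(E_\tau x)\asymp d(x)$. Differentiating off $z+\mathbb Z$, we get
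$$|E''|\le Cd^{\sigma-2},\qquad|E'''|\le Cd^{\sigma-3}.\tag{6}$$
In particular, the variation of $\log F_\lambda'$ is bounded uniformly for bounded $\lambda$.

For a rough factor, the field equals $\xi_0|y|^s$ at $z+y$, up to a smooth multiplier with value $1$ at $y=0$. In both cases $\xi_0=\pi^{s-1}/(s-1)$. Hence, uniformly for bounded $t$,
$$E'(z+y)=1+ts\xi_0\,\phi_s(y)+o(|y|^{s-1}),\qquad y\to0.\tag{7}$$
These singularities all have the same sign, so they cannot cancel under composition.

**Lemma 8** *For $\lambda>0$, no iterate $F_\lambda^Q$, $Q\ge1$, is a translation.*

**Proof.** Put
$$\kappa(H,x)=\lim_{y\to0}\frac{\log H'(x+y)-\log H'(x)}{\phi_s(y)}.$$
By (7), this is positive for a rough factor at $x\in z+\mathbb Z$. For every other pair of a factor and a point it is zero, because the factor is $C^2$ near the point and $s<2$. The chain rule gives
$$\kappa(H_2\circ H_1,x)=\kappa(H_1,x)+H_1'(x)^{s-1}\kappa(H_2,H_1x).$$
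Choose $x$ so that the factors preceding the first rough factor send it to $z$. Then $\kappa(F_\lambda^Q,x)>0$. ∎

**Proof of Theorem 1.** (1) An eigenpair satisfies $\lambda\sum_{k\le N}\mu_k|f_k|^p=\sum_{k\le N}\nu_k|f_{k+1}-f_k|^p$. By (H), the sets $\Lambda_N$ are therefore uniformly bounded. Now use $\#\Lambda_N=N+1$, Lemma 7 and (R1).

(2) For irrational $\omega$, apply the last assertion of (R1) to $F_\lambda^2$. For $\omega=P/Q$, write $G_\omega=[\lambda_-,\lambda_+]$. If $F_{\lambda_-}^Q(x)>x+P$ at some point, then the same holds for slightly smaller $\lambda$, which contradicts $\rho(\lambda)<P/Q$. Arguing similarly at $\lambda_+$, we get
$$F_{\lambda_-}^Q\le\mathrm{id}+P\le F_{\lambda_+}^Q.\tag{8}$$
Lemma 8 now excludes $\lambda_-=\lambda_+$. So $\rho$ is strictly increasing on no interval, and $\Sigma$ has empty interior. Since $\rho$ is continuous, the compact set $\Sigma$ has no isolated points.

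(3) By (2), the closure contains $\Sigma$. It suffices to show that the eigenvalues in each $G_{P/Q}$, $0\le P/Q\le L$, have finitely many accumulation points. Take $x_0=0$, and for $0\le j<QL$ put
$$y_{j,n}(\lambda)=x_{nQL+j}(\lambda)-nP.$$
This is the image of $(F_\lambda^Q-P)^n(0)$ under an increasing map independent of $n$. It is therefore monotone in $n$. It is also uniformly bounded on $G_{P/Q}$, where $F_\lambda^Q-P$ has fixed points.

Each eigenvalue in $G_{P/Q}$ thus solves $y_{j,n}(\lambda)=y$ for some $n$ and one of finitely many pairs $(j,y)$. The left side is strictly increasing in $\lambda$. If the solutions for one pair accumulated at two points, then for $\lambda$ between these points the sequence $y_{j,n}(\lambda)-y$ would change sign infinitely often. This contradicts monotonicity in $n$. ∎

The remaining theorems require control of high iterates. Let $H[x,y]$ denote the divided difference, with $H[x,x]=H'(x)$. For an increasing $C^1$ diffeomorphism $H$, a quadruple $\mathbf y=(y_1,\dots,y_4)$ and an interval $J$, set
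$$X_H(\mathbf y)=\log\frac{H[y_1,y_3]\,H[y_2,y_4]}{H[y_1,y_4]\,H[y_2,y_3]},\qquad\chi(H,J)=\sup_{\mathbf y\in J^4}|X_H(\mathbf y)|.$$
This quantity is additive: $X_{H_2\circ H_1}(\mathbf y)=X_{H_1}(\mathbf y)+X_{H_2}(H_1\mathbf y)$.

**Lemma 9**

1. *For a factor $E$, we have $\chi(E,J)\le C|J|^2\big(|J|+\min_Jd\big)^{\sigma-3}$.*
2. *Suppose that the intervals $F_\lambda^iJ$, $0\le i<k$, have length at most $\ell$ and cover almost every point of the circle at most $M$ times. Then $\chi(F_\lambda^k,J)\le CM\ell^{s-1}$.*
3. *If $a<x<y<b$, then*
$$|\log H'(x)-\log H'(y)|\le2\chi(H,[a,b])+\frac{2(y-x)}{\min\{x-a,\,b-y\}}.$$

**Proof.** (1) By (6), $\chi(E,J)\le2\operatorname{osc}_J\log E'\le C|J|^{\sigma-1}$. If $\min_Jd>0$, then also
$$\chi(E,J)\le|J|^2\sup_{J\times J}\big|\partial_x\partial_y\log E[x,y]\big|\le C|J|^2\sup_J\big(|E'''|+|E''|^2\big)\le C|J|^2(\min\nolimits_Jd)^{\sigma-3}.$$
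The smaller of the two bounds gives the claim.

(2) Fix a factor and take $\sigma=s$. The $k$ intervals on which it acts have length at most $C\ell$ and multiplicity at most $M$. For each such interval $J'$, the bound in (1) is at most $C\int_{J'}\min\{\ell,d\}\,d^{s-3}\,dx$. Their sum is at most
$$CM\int_0^\infty\min\{\ell,y\}\,y^{s-3}\,dy\le CM\ell^{s-1}.$$
Now add over the factors.

(3) For $v\in[a,b]$,
$$\log\frac{H'(x)}{H'(y)}-2\log\frac{H[x,v]}{H[y,v]}=X_H(x,y,x,v)+X_H(x,y,y,v).$$
Since $H$ increases, $H[x,v]/H[y,v]$ is at most $(y-a)/(x-a)$ for $v=a$, and at least $(b-y)/(b-x)$ for $v=b$. ∎

**Proposition 10** *If $\omega=\rho(\lambda)$ is irrational and $a_i\le Ki^K$ for $1\le i\le n+1$, then*
$$\|\log(F_\lambda^{Q_n})'\|_\infty\le Ce^{-c\sqrt n}.\tag{9}$$
*If $\omega\in\mathscr D$, then the conjugacy $h$ in* (R2) *is a $C^1$ diffeomorphism.*

**Proof.** Write $F=F_\lambda$. By (R2), we may assume that $n$ is large.

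(a) We have $I_{i+1}(x)\subset I_i(x)$. Since $|Q_i\omega-P_i|\ge2|Q_{i+2}\omega-P_{i+2}|$, the interval $I_i(x)$ also contains $T_{i+2}^{\pm2}x$. Hence $|I_i(x)|\ge(1+e^{-V})|I_{i+2}(x)|$. With $\theta=(1+e^{-V})^{-1/2}$, it follows that
$$|I_{i+j}(x)|\le C\theta^j|I_i(x)|,\qquad|I_i(x)|\le C\theta^i.$$
By (R2), the two parts into which $x$ divides $I_i(x)$ have comparable lengths.

(b) Let $j=\lfloor\sqrt n\rfloor$ and $k\le Q_{n+1}$. The first $k$ iterates of $I_{n-j}(x)$ have length at most $C\theta^{n-j}$. Their multiplicity is at most
$$2\lceil Q_{n+1}/Q_{n-j+1}\rceil\le4\big(K(n+1)^K+1\big)^j.$$
Lemma 9(2) gives $\chi(F^k,I_{n-j}(x))\le Ce^{-cn}$. By Lemma 9(3) and (a),
$$\operatorname{osc}_{I_n(x)}\log(F^k)'\le Ce^{-c\sqrt n}\qquad(x\in\mathbb R,\ 0\le k\le Q_{n+1}).$$

(c) Choose $x$ with $T_n'(x)=1$. Modulo $1$, every point has the form $F^ky$ with $y\in I_n(x)$ and $0\le k<Q_{n+1}$. Since $T_n$ and $F^k$ commute,
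$$\log T_n'(F^ky)=\log\frac{T_n'(y)}{T_n'(x)}+\log\frac{(F^k)'(T_ny)}{(F^k)'(y)}.$$
Both terms are bounded by (b), which proves (9).

Finally, every $k\ge0$ is a sum $\sum b_iQ_i$ with integers $0\le b_i\le a_{i+1}$. For $\omega\in\mathscr D$ this gives $\|\log(F^k)'\|_\infty\le C\sum_ia_{i+1}e^{-c\sqrt i}<\infty$, and (R3) applies. ∎

**Proof of Theorem 2.** (a) *Proof of part 1.* Let $\rho(\lambda)\in\mathscr D$, and let $\Pi_{\lambda'}$ be an invariant probability measure of $F_{\lambda'}$. Since $h-\mathrm{id}$ is periodic, (R1) gives
$$\rho(\lambda')-\rho(\lambda)=\int(h\circ F_{\lambda'}-h\circ F_\lambda)\,d\Pi_{\lambda'}.$$
As $\lambda'\to\lambda$, every weak limit of $\Pi_{\lambda'}$ is $F_\lambda$-invariant, and so equals $dh$. Since $h$ is $C^1$, we obtain
$$\rho'(\lambda)=\int_0^1(h'\circ F_\lambda)\,\partial_\lambda F_\lambda\,dh\in(0,\infty).\tag{10}$$

The derivatives $(F_\lambda^n)'=h'/(h'\circ F_\lambda^n)$ stay between two positive constants. By (5), so does $R_k$. Moreover, $R_k\asymp|u_k|^p+|u_{k+1}|^p$ by homogeneity, since the right side does not vanish. As $|u_k|^p\asymp\mu_k|f_k|^p$, part 1 follows.

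(b) *Absolute continuity.* The image of $d\rho$ under $\rho$ is Lebesgue measure on $[0,L]$. So $d\rho$ is carried by $\rho^{-1}(\mathscr D)$, where $\rho'$ is finite. The singular part of $d\rho$ is carried by the set where the symmetric derivative of $\rho$ is infinite. It is therefore zero.

(c) *Positivity of $\rho'$ at Lebesgue-almost every point of $\Sigma$.* Let $\omega=\rho(\lambda)$ be any irrational, and put $F=F_\lambda$. Take a large odd $n$ and write $P/Q=P_n/Q_n>\omega$. Let $\lambda'$ be the left end of $G_{P/Q}$. Integrating numerator and denominator against $dh$ shows that some $x$ satisfies
$$\frac{T_n^{-1}x-x}{T_{n-1}x-x}\le\frac{P-Q\omega}{Q_{n-1}\omega-P_{n-1}}\le2Q^2\Big(\frac PQ-\omega\Big).$$

Let $J=[x,T_{n-1}x]$ and $y_k=F^{-k}F_{\lambda'}^k(x)$. By Lemma 7 and (8),
$$x=y_0\le y_1\le\dots\le y_Q\le T_n^{-1}x\in J.$$
Lemma 7(1) also gives $F^k(y_k)-F^k(y_{k-2})\ge c(\lambda'-\lambda)$ for $2\le k\le Q$. By the disjointness in (R2), we have $(F^k)'\le e^V|F^kJ|/|J|$ on $J$, and $\sum_{k=2}^Q|F^kJ|\le1$. Therefore
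$$2\,\frac{T_n^{-1}x-x}{|J|}\ge c(\lambda'-\lambda)\sum_{k=2}^Q\frac1{|F^kJ|}\ge c(\lambda'-\lambda)(Q-1)^2.$$
Thus $\rho(\lambda')-\rho(\lambda)\ge c(\lambda'-\lambda)$, and $\lambda'\downarrow\lambda$ as $n\to\infty$.

The function $\rho$ is differentiable almost everywhere, and it takes rational values at only countably many points of $\Sigma$. Hence $\rho'\ge c$ almost everywhere on $\Sigma$. Together with (b), this proves part 2. ∎

We turn to the gap lengths. Consider a sequence of reduced fractions $P/Q\in\mathscr D_K$ tending to an irrational $\omega=\rho(\lambda)$. Then $\omega\in\mathscr D_K$, and the ends $\lambda_\pm$ of $G_{P/Q}$ tend to $\lambda$. Write $F_\pm=F_{\lambda_\pm}$, and let $h$ be the $C^1$ conjugacy of $F_\lambda$. All $o(1)$ terms refer to this sequence.

**Lemma 11** *We have $(h\circ F_\pm^k)'(x)=(1+o(1))\,h'(x)$, uniformly in $x$ and $0\le k\le Q$.*

**Proof.** Write $P/Q=[a_0;a_1,\dots,a_n]$ with $a_n\ge2$, and let $P_i/Q_i$ be its convergents. Each of $\lambda_\pm$ is a limit of parameters with irrational rotation numbers beginning with $a_0,\dots,a_{n-1}$. By continuity, (9) holds for $F_\pm^{Q_i}$ whenever $i\le n-2$.

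Fix $j$. Successive division by $Q_{n-2},\dots,Q_j$ gives $k=k_0+k_1$, where
$$0\le k_0<Q_j,\qquad k_1=\sum_{i=j}^{n-2}b_iQ_i,\qquad0\le b_i\le C(i+2)^{2K}.$$
Put $\varepsilon_j=C\sum_{i\ge j}(i+2)^{2K}e^{-c\sqrt i}$. Then $\|\log(F_\pm^{k_1})'\|_\infty\le\varepsilon_j$. The rotation number $k_1P/Q$ lies within $\sum b_i/Q_{i+1}\le\varepsilon_j$ of an integer. So $F_\pm^{k_1}$ lies within $C\varepsilon_j$ of an integer translation.

The quantity $\Psi(H)=\|\log((h\circ H)'/h')\|_\infty$ is subadditive under composition. Since $\log h'$ is uniformly continuous and periodic, $\Psi(F_\pm^{k_1})$ is uniformly small when $j$ is large. For fixed $j$, the number $Q_j$ is bounded, and $\Psi(F_\pm^{k_0})\le Q_j\Psi(F_\pm)\to0$. ∎

**Proof of Theorem 3.** By a diagonal argument, every sequence of distinct fractions in $\mathscr D_K$ has a subsequence tending to an irrational $\omega$. We show that along a further subsequence, $Q^{1+s}|G_{P/Q}|$ has a finite positive limit, which depends only on $\omega$ if $L=1$. With Theorem 1(2), this proves both parts.

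Put $T=F_-^Q-P$ and $\Delta=h-h\circ T$. By (8), $\Delta\ge0$.

(a) *Reduction to $\max\Delta$.* Write $y_k=F_-^kx$. Telescoping and Lemma 11 give, uniformly in $x$,
$$\begin{aligned}hF_+^Q(x)-hF_-^Q(x)&=\sum_{k<Q}\big[hF_+^{Q-1-k}(F_+y_k)-hF_+^{Q-1-k}(F_-y_k)\big]\\&=|G_{P/Q}|\sum_{k<Q}\big[h'(F_\lambda y_k)\,\partial_\lambda F_\lambda(y_k)+o(1)\big].\end{aligned}$$
Every weak limit of the measures $Q^{-1}\sum_{k<Q}\delta_{y_k}$ on the circle is $F_\lambda$-invariant, even if $x$ varies. By (10), the last sum is $Q(\rho'(\lambda)+o(1))$. By (8), the left side is at least $\Delta(x)$, with equality at a fixed point of $F_+^Q-P$. Hence
$$\max\Delta=(1+o(1))\,Q\,|G_{P/Q}|\,\rho'(\lambda).\tag{11}$$

(b) *Reduction to a cross-ratio.* Let $I$ be the interval between two neighbouring points of a periodic orbit of $F_-$. The intervals $F_-^kI$, $0\le k<Q$, tile the circle. By Lemma 11, their images under $h$ have length $(1+o(1))/Q$. Since $T$ and $F_-$ commute, the same lemma gives $\Delta\circ F_-^k=(1+o(1))\Delta$.

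Rescale $I$ affinely to $[0,1]$, and let $\hat T$ be the rescaled $T$. Then
$$Q\max\Delta=(1+o(1))\max_{0\le\tau\le1}(\tau-\hat T\tau).\tag{12}$$
The map $\hat T$ fixes $0$ and $1$. It has derivative $1$ at both points, because $T\le\mathrm{id}$ on $\mathbb R$. Therefore $X(\tau):=X_{\hat T}(\tau,0,0,1)$ satisfies
$$X(1)=0,\qquad X(\tau)=\log\frac{\hat T\tau}{1-\hat T\tau}-\log\frac\tau{1-\tau}\quad(0<\tau<1).\tag{13}$$

(c) *Computation of $X$.* Let $E$ be a factor of $F_-$, and let $\Phi$ be the composition of the factors preceding it. By additivity, $E$ contributes to $X$ one term for each tile $\Phi F_-^kI$. These tiles have length $\asymp1/Q$. By Lemma 11, the derivative of $\Phi F_-^k$ on $I$ is constant up to a multiplier $1+o(1)$.

Number the tiles consecutively by integers $l$ with $|l|\le Q/2$, so that tile $0$ contains $z$. By Lemma 9(1), tile $l$ contributes at most
$$CQ^{1-\sigma}(1+|l|)^{\sigma-3},$$
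which is summable in $l$. Taking $\sigma>s$ shows that the factors which are not rough contribute $o(Q^{1-s})$ in total.

Now let $E$ be rough. Let $t_E$ be its time and put $\eta_E=1/(h\circ\Phi^{-1})'(z)$, both evaluated at the limit $\lambda$. Pass to a subsequence along which the relative position of $z$ in tile $0$ converges to some $\vartheta_E\in[0,1]$. For fixed $l$, the image of $\tau$ in tile $l$ is then
$$z+\frac{\eta_E}Q\big(\tau+l-\vartheta_E+o(1)\big).$$
Define $\mathscr L\psi(\tau)=\psi[\tau,0]+\psi[0,1]-\psi[\tau,1]-\psi'(0)$. By (7), tile $l$ contributes
$$Q^{1-s}\Big(c_E\,\mathscr L\big(|\cdot+\,l-\vartheta_E|^s\big)(\tau)+o(1)\Big),\qquad c_E=t_E\,\xi_0\,\eta_E^{s-1}>0,$$
uniformly in $\tau\in[0,1]$.

To sum over $l$, we use Hurwitz's formula for his zeta function. For $0<\tau<1$ it states that
$$Z(\tau):=\zeta(-s,\tau)+\zeta(-s,1-\tau)=-\frac{4\Gamma(1+s)\sin(\pi s/2)}{(2\pi)^{1+s}}\sum_{n\ge1}\frac{\cos2\pi n\tau}{n^{1+s}}.$$
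The series extends $Z$ to an even, $1$-periodic $C^1$ function. For $|\tau|\le1$ and $M\ge1$,
$$Z(\tau)-\sum_{|l|\le M}|\tau+l|^s=\zeta(-s,M+1+\tau)+\zeta(-s,M+1-\tau).$$
The third derivative of the right side is $O(M^{s-2})$, and $\mathscr L$ annihilates quadratic polynomials. Hence, uniformly in $\tau$,
$$Q^{s-1}X(\tau)\longrightarrow\mathscr LY(\tau),\qquad Y=\sum_{E\text{ rough}}c_E\,Z(\cdot-\vartheta_E).$$

(d) *Conclusion.* Since $Y$ is periodic, $\mathscr LY(1)=-2Y'(0)$. So $X(1)=0$ forces $Y'(0)=0$, and then
$$\tau(1-\tau)\,\mathscr LY(\tau)=Y(\tau)-Y(0).$$
By (13), uniformly in $\tau$,
$$\hat T\tau-\tau=\tau(1-\tau)X(\tau)+O(X(\tau)^2)=Q^{1-s}\big(Y(\tau)-Y(0)+o(1)\big).$$
The left side is nonpositive, so $Y(0)=\max Y$. Now (11) and (12) yield
$$Q^{1+s}|G_{P/Q}|\longrightarrow\frac{\operatorname{osc}Y}{\rho'(\lambda)}.\tag{14}$$
The function $Z$ is smooth off $\mathbb Z$, and $Z''(\tau)\to+\infty$ as $\tau\to0$. Since all $c_E$ are positive, $Y$ is not constant. The limit is therefore positive.

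If $L=1$, there is only one rough factor. The cosine series above decreases on $[0,\frac12]$, being a positive mixture of the Poisson series $\sum_ne^{-nt}\cos2\pi n\tau$. Thus
$$\operatorname{osc}Z=Z(\tfrac12)-Z(0)=(4-2^{1-s})\,|\zeta(-s)|.$$
For $p<2$ we have $\eta_E=1/h'(\frac12)$. For $p>2$ we have $\eta_E=r/h'(0)$, because $h\circ\alpha_{\lambda\mu_0}^{-1}=h\circ\gamma_{\log r}\circ\beta_{\hat\nu_0}-\omega$ and $\gamma_{\log r}'(0)=1/r$. So (14) becomes
$$\lim Q^{1+s}|G_{P/Q}|=\frac{(4-2^{1-s})\,\pi^{s-1}|\zeta(-s)|}{(s-1)\,\rho'(\lambda)}\times\begin{cases}\lambda\mu_0\,h'(\frac12)^{1-s},&p<2,\\[1mm]\big(\nu_0h'(0)/r\big)^{1-s},&p>2.\end{cases}\tag{15}$$
This completes the proof. ∎

The factor $\zeta(-s)$ in (15) vanishes at $s=2$, in agreement with the absence of gaps in the linear case with $L=1$.

**Remark 12** Consider fractions in $(0,1)$ with denominator at most $M$ and with $a_i>A\ge1$. The denominator is at least $Q_{i-1}a_i$ times that of the tail $[0;a_{i+1},\dots]$. So their number is at most
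$$M^2\sum_{a_1,\dots,a_{i-1}}Q_{i-1}^{-2}\sum_{a>A}a^{-2}\le\frac{4M^2}A.$$
Here we used that the numbers with prescribed $a_1,\dots,a_{i-1}$ fill an interval of length at least $Q_{i-1}^{-2}/2$. Taking $A=Ki^K$ and summing over $i$ shows that a proportion $O(1/K)$ of the fractions lies outside $\mathscr D_K$.

**Proof of Theorem 4.** The set $\Sigma_{\rm ess}$ is closed, by a diagonal argument. For a sequence $f$, call $e=\mu^{-1}\Omega_pf+\lambda\phi_p(f)$ its residual.

(a) *Proof that $\Sigma\subset\Sigma_{\rm ess}$.* The points with $\rho(\lambda)\in\mathscr D$ are dense in $\Sigma$, so consider one of them. Let $f$ be a solution as in Theorem 2(1). Take a continuous $\psi\not\equiv0$ with compact support in $(0,\infty)$, and put $f_k^{(n)}=\psi(k/n)f_k$. Then $\|f^{(n)}\|_{\mu,p}^p\asymp n$.

After multiplication by $\mu_k^{1/p}$, the values of $f^{(n)}$ at $k-1,k,k+1$ are bounded, and they differ by $o(1)$ from those of the exact solution $\psi(k/n)f$. Hence the residual satisfies $\mu_k|e_k|^{p^*}=o(1)$ uniformly in $k$. This gives $\|e\|_{\mu,p^*}^{p^*}=o(n)$, and normalizing $f^{(n)}$ shows that $\lambda\in\Sigma_{\rm ess}$.

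(b) *Proof that almost no point of $G_{P/Q}$, $0\le P/Q\le L$, lies in $\Sigma_{\rm ess}$.* Write the fraction with $Q\ge2$, not necessarily reduced, and put $T_\lambda=F_\lambda^Q-P$. Since $\partial_\lambda T_\lambda>0$, the set $\{T_\lambda(x)=x\}$ is locally the graph of a $C^1$ function $\lambda(x)$. Its critical points are the points where $T_\lambda'(x)=1$. By Sard's theorem, for almost every $\lambda\in G_{P/Q}$ no fixed point of $T=T_\lambda$ has derivative $1$. Fix such a $\lambda$.

The fixed points are then finite in number modulo $1$, and alternately attracting and repelling. Cut each interval between neighbouring fixed points in half. Then $(T^n)'\to0$ uniformly on one half, and $(T^{-n})'\to0$ uniformly on the other. By (5), there is a multiple $M$ of $L$ such that every solution of (3) satisfies
$$R_0+R_{2M}\ge4R_M.$$

An arbitrary $f$ satisfies (3) with the extra term $-\mu_ke_k$ in the first equation. Set $R=0$ at the origin of the plane. For $k\le2M$, the number $R_k$ is a continuous function of $(u_0,w_0,e_0,\dots,e_{2M-1})$. It is multiplied by $t$ under the dilation $(u,w,e)\mapsto(t^{1/p}u,t^{1/p^*}w,t^{1/p^*}e)$.

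Put $\epsilon=\sum_{k<2M}\mu_k|e_k|^{p^*}$. On the compact set $\{R_0+\epsilon=1\}$, the function $3R_M-R_0-R_{2M}$ is negative where $\epsilon=0$. By compactness and homogeneity,
$$3R_M\le R_0+R_{2M}+C_\lambda\epsilon,\qquad\sum_{k<M}\mu_k|f_k|^p\le C_\lambda(R_0+\epsilon).$$
By (H), the same inequalities hold on every window $[iM,(i+2)M]$. Let $f$ be finitely supported with $f_0=0$. Summing the first inequality over $i$ gives $\sum_iR_{iM}\le2C_\lambda\|e\|_{\mu,p^*}^{p^*}$. The second then gives $\|f\|_{\mu,p}^p\le C_\lambda'\|e\|_{\mu,p^*}^{p^*}$. Hence $\lambda\notin\Sigma_{\rm ess}$.

Thus $\Sigma_{\rm ess}\setminus\Sigma$ is null. Every interval meets the complement of $\Sigma$ in positive measure, so $\Sigma_{\rm ess}$ contains no interval. ∎

Two questions are left open. We do not know whether $\Sigma_{\rm ess}=\Sigma$ exactly for constant weights. We also have not determined the order of $|G_{P/Q}|$ uniformly over all fractions, without a bound on the partial quotients.

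## 4 The dual boundary condition (DN-case)

We continue to let $\nu_k$ denote the weight of the edge $\{k,k+1\}$. For $N\ge1$, let $\Lambda_N^{\rm DN}$ be the set of $\lambda$ for which (1) has a nonzero solution on $1\le k\le N$ with $f_0=0$ and $f_{N+1}=f_N$.

**Theorem 13** *Assume* (H). *Replacing $\Lambda_N$ by $\Lambda_N^{\rm DN}$ does not change the limit (2), and Theorems 1–3 remain true. If $\mu_k=\nu_k=1$, the functions $\rho$ for the exponents $p$ and $p^*$ satisfy*
$$\rho_{p^*}(\lambda^{p^*-1})=\rho_p(\lambda).$$

**Proof.** Start (3) at $(f_0,g_0)=(0,1)$, so that $x_0=\frac12$. The right boundary condition says that $g_{N+1}=0$, that is, $x_{N+1}\in\mathbb Z$. For $N\ge1$, the function $x_{N+1}(\lambda)$ is strictly increasing and $x_{N+1}(0)\in(\frac12,1)$. Hence
$$\#(\Lambda_N^{\rm DN}\cap[0,\lambda])=\lfloor x_{N+1}(\lambda)\rfloor,$$
and the limit is again $\operatorname{rot}F_\lambda$. The proof of Theorem 1(3) applies with $x_0=\frac12$. The other assertions depend only on $F_\lambda$.

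For unit weights, let $f$ be an eigenfunction for $\lambda\in\Lambda_N$. By (3), $g$ is a DN-eigenfunction of $\Omega_{p^*}$ on $\{1,\dots,N+1\}$ with eigenvalue $\lambda^{p^*-1}$. The formula $f_k=\phi_{p^*}\big((g_{k+1}-g_k)/\lambda\big)$ inverts this correspondence. Letting $N\to\infty$ gives the identity. ∎
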